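# A Third Factor in GAN Training Dynamics: Curvature Cannot Be Regularized Away

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow local convergence of generative adversarial networks (GANs) has been traced to two properties of the Jacobian of the training dynamics, the *Phase Factor* and the *Conditioning Factor*. We ask how fast training can be when the Jacobian is under control at every point. The answer is governed by a third quantity, the *Curvature Factor* $\chi=M\Delta/\sigma^2$. Here $\Delta$ is the initial error, $\sigma$ bounds the singular values of the generator's Jacobian from below, and $M$ is the Lipschitz constant of that Jacobian. For every $\varepsilon>0$, we prove that learning the mean of a Gaussian can require $\chi^{1-\varepsilon}$ iterations just to halve the error. The bound holds for every randomized algorithm with exact derivatives of all orders, even when the generator's Jacobian is square and has condition number at most $\chi^{\varepsilon}$ everywhere. It is tight up to $\chi^\varepsilon$, and the Jacobian regularization JARE attains it. More generally, the number of evaluations needed to solve a square nonlinear system with a uniformly invertible, Lipschitz Jacobian is $\chi^{1-o(1)}$. The damped Newton method therefore cannot be accelerated by any power of $\chi$.

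## 1 INTRODUCTION

Much of the theory of GAN training (Goodfellow et al., 2014) studies the Jacobian of the gradient dynamics at an equilibrium. Nie and Patel (2019) identified two ways in which its eigenvalues slow convergence. They may have large imaginary parts relative to their real parts (the Phase Factor), or very different magnitudes (the Conditioning Factor). Their method, JARE, multiplies the gradient by a regularization matrix that addresses both. Its remaining requirement is that the block of the Jacobian coupling the two players be well conditioned.

This analysis is local, while training starts far from equilibrium. Suppose that the coupling block is square, invertible and well conditioned *everywhere*. There are then no spurious equilibria in the example we study, and every linearized problem is easy. It is natural to expect that some regularization, perhaps with momentum or higher derivatives, makes training fast.

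We show that this expectation is false, already in Nie and Patel's Gaussian example once the generator depends nonlinearly on its parameters. A linear model of the generator is reliable over a distance $\sigma/M$, and the solution may be at distance $\Delta/\sigma$. The ratio of these lengths is the Curvature Factor $\chi$. Following successive linear models takes about $\chi$ steps. Our main theorem says that no algorithm does substantially better.

The same problem is the classical one of solving $d$ equations in $d$ unknowns with an invertible Jacobian, and $\chi$ is Kantorovich's parameter. For strongly monotone systems, acceleration reduces the cost to a fractional power of $\chi$. Our theorem shows that invertibility, even with nearly perfect conditioning, permits no such reduction.

The difficulty is to hide a long chain of unknown directions inside a map that is invertible and almost undistorted on the whole space. We do this with a recursion across scales. Each level multiplies the length of the chain by an arbitrarily large integer, while the derivative bounds grow only by an absolute constant.

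## 2 RELATED WORK

**Local convergence and Jacobian regularization.** Nagarajan and Kolter (2017), Mescheder et al. (2017) and Nie and Patel (2019) regularize GAN dynamics using squared gradient norms. Azizian et al. (2020) relate optimal local rates to the shape of the spectrum. On bilinear games, momentum reduces the cost from the square of the condition number to the condition number itself. These results concern the linearization at an equilibrium.

**Global convergence with an invertible Jacobian.** The $O(\chi)$ bound for damped Newton and Gauss–Newton methods is known (Nesterov, 2007; Polyak and Tremba, 2020). Abernethy et al. (2021) prove global rates for descent on the squared gradient norm of a game, with a similar dependence on the Lipschitz constant of the Jacobian.

More structure gives better exponents. Up to logarithms, second-order methods need $\chi^{2/3}$ steps for strongly monotone equations, by restarting the method of Monteiro and Svaiter (2012). They need $\chi^{2/7}$ steps for strongly convex minimization (Monteiro and Svaiter, 2013; Arjevani et al., 2019). Su et al. (2026) study first-order methods for indefinite functions whose entire gradient is bi-Lipschitz. We assume neither monotonicity nor a symmetric Jacobian.

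**Lower bounds.** The closest results are those of Carmon et al. (2020) for nonconvex stationary points and of Yue et al. (2023) under the Polyak–Łojasiewicz inequality. Their hard instances are scalar functions, so only one gradient has to be kept away from zero. We have to control all $d$ singular values of a square Jacobian, from both sides and at every point.

The exponential bounds for fixed points (Hirsch et al., 1989) and for general min-max problems (Bernasconi et al., 2026) do not assume an invertible Jacobian. Li et al. (2026) give higher-order lower bounds for convex-concave games. We are not aware of an earlier lower bound matching damped Newton for uniformly invertible square systems.

Our last step, from a chain of hidden coordinates to a bound for randomized algorithms, uses the random rotations of Woodworth and Srebro (2016) and adapts the soft projection of Carmon et al. (2020).

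## 3 BACKGROUND

### 3.1 A GAUSSIAN GAN WITH A NONLINEAR GENERATOR

Let the data be $x\sim\mathcal N(v,I)$ and the latent variable be $z\sim\mathcal N(0,I)$, both in $\mathbb R^d$. The discriminator is $D_\theta(x)=\theta^Tx$. The generator is $G_\phi(z)=\mu(\phi)+z$, where $\mu:\mathbb R^d\to\mathbb R^d$. The game is

$$
\min_\phi\max_\theta\; f(\phi,\theta)=\mathbb E\,g_1(\theta^Tx)+\mathbb E\,g_2\big(\theta^T(\mu(\phi)+z)\big). \tag{1}
$$

The vanilla loss has $g_1(t)=g_2(-t)=-\log(1+e^{-t})$, and the Wasserstein (WGAN) loss has $g_1(t)=g_2(-t)=t$. Nie and Patel analyze the case $\mu(\phi)=\phi$.

Write $r(\phi)=\mu(\phi)-v$, and let $J=\nabla\mu$ be the Jacobian of $\mu$. The error $\|r(\phi)\|$ is the Wasserstein distance between the generated and true distributions. All norms are Euclidean norms or the induced operator norms.

**Assumption 1.** *All singular values of $J(\phi)$ lie in $[\sigma,L]$ for every $\phi$, where $\sigma>0$. The map $J$ is $M$-Lipschitz, and $\|r(0)\|\le\Delta$.*

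By Hadamard's global inverse function theorem, $r$ then has exactly one zero. We define

$$
\kappa=\frac L\sigma,\qquad \chi=\frac{M\Delta}{\sigma^2}.
$$

For the WGAN loss, $f=-\theta^Tr(\phi)$ and the coupling block is $P=\nabla^2_{\phi\theta}f=-J^T$. Thus $\kappa^2$ bounds the condition number of $P^TP$, which is the matrix that JARE requires to be well conditioned.

### 3.2 LOCAL ALGORITHMS

A *local algorithm* knows $d$, $v$ and the constants above. It queries points $\phi^{(1)},\phi^{(2)},\dots$ anywhere in $\mathbb R^d$. After each query it receives the exact value and all derivatives of $\mu$ at that point. Each query is a measurable function of the previous answers and a random seed. The output counts as a query.

Such an algorithm can compute every derivative of $f$ at $(\phi^{(k)},\theta)$ for every $\theta$. The model therefore contains all updates

$$
w^{+}=w+\eta\,\Gamma\,\tilde\nabla f(w),\qquad w=(\phi,\theta),\quad \tilde\nabla f=(-\nabla_\phi f,\nabla_\theta f), \tag{2}
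$$

whose regularization matrix $\Gamma$ is built from derivatives. It also contains momentum, extrapolation, line searches, an optimal discriminator, and Newton and tensor methods.

## 4 THE CURVATURE FACTOR

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and an integer $p\ge2$. There is a number $\chi_0$ with the following property. For all $\sigma,M,\Delta>0$ with $\chi\ge\chi_0$, there are a dimension $d$ and a random $C^\infty$ map $\mu:\mathbb R^d\to\mathbb R^d$ with $\mu(0)=0$ such that, for $v=\Delta e_1$:*

1. *At every point, all singular values of $\nabla\mu$ lie in $[\sigma,\sigma\chi^{\varepsilon}]$.*
2. *At every point, $\|\nabla^q\mu\|\le\sigma(M/\sigma)^{q-1}$ for $2\le q\le p$.*
3. *For every local algorithm, with probability at least $0.99$,*

$$
\|\mu(\phi^{(k)})-v\|>\Delta/2\qquad\text{for all }k\le\chi^{1-\varepsilon}.
$$

*Proof:* See Appendix A.4. $\square$

Items 1 and 2 hold for every realization, and they imply Assumption 1 with $\kappa=\chi^\varepsilon$. Item 2 also shows that bounding higher derivatives at the length scale $\sigma/M$ does not help. The theorem does not depend on the loss in (1).

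We build the hard map in three steps.

### 4.1 A SWITCH

The basic element is a map of the plane. We call its two inputs the *key* $x$ and the *carry* $c$. Near the origin, its first output is the key. Far from the origin, its first output is the carry. Subscripts $x$ and $c$ denote partial derivatives.

**Lemma 1.** *There are absolute constants $C_0,m_0>0$ such that, for every integer $m\ge m_0$, there is a $C^\infty$ diffeomorphism $R$ of $\mathbb R^2$, with first component $H(x,c)$, satisfying the following.*

*(a) $R$ is the identity on $[-1,1]^2$.*

*(b) $H(x,c)=c$ if $|c|>m$, and $|H(x,c)|\le m$ if $|c|\le m$.*

*(c) $H_c^2+\frac14H_x^2\,\mathbf 1\{|x|\le1\}\le1+C_0/m$.*

*(d) The first column $(V_1,V_2)$ of $(\nabla R)^{-1}$ satisfies $V_2^2+\frac14V_1^2\le1+C_0/m$.*

*(e) The matrix $(\nabla R)^{-1}$ is bounded. Each derivative of order at least one of $(y,\lambda)\mapsto\lambda R(y/\lambda)$ is bounded on $\mathbb R^2\times[1,\infty)$. These bounds may depend on $m$.*

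*Proof:* See Appendix A.1. $\square$

### 4.2 A CHAIN OF SWITCHES

Define $S:\mathbb R^m\to\mathbb R^m$ by applying $R$ to coordinates $(m-1,m)$, then to $(m-2,m-1)$, and so on down to $(1,2)$. Let $S_1$ be its first component.

Properties (c) and (d) say that a switch couples strongly to a small key only where it damps the carry. As a result, two sensitivities of the chain do not grow with its length.

**Lemma 2.** *Let $K=2e^{C_0/2}$. At every point,*

$$
\sum_{i:\,|y_i|\le1}\big(\partial_iS_1(y)\big)^2\le K^2,\qquad \|\partial_1S^{-1}\|\le K.
$$

*Proof:* See Appendix A.2. $\square$

The other derivatives of $S$ may grow with $m$, so one long chain does not prove Theorem 1.

### 4.3 A TREE OF CHAINS

We now replace each input of the chain by the first output of a smaller copy of the whole construction. Let $\Psi_0$ be the identity on $\mathb�R$, and define $\Psi_{\ell+1}$ on $\mathbb R^{m^{\ell+1}}$ as follows, with $s=m^\ell$.

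1. Split the coordinates into $m$ consecutive blocks of length $s$, and apply $\Psi_\ell$ to each block.
2. Apply $y\mapsto sS(y/s)$ to the $m$ leading coordinates of the blocks.

Let $h_\ell$ be the first component of $\Psi_\ell$.

**Lemma 3.** *Let $N=m^\ell$. The map $\Psi_\ell$ is a diffeomorphism of $\mathbb R^N$ that fixes the origin and has the following properties.*

*(a) If $|x_N|>N$, then $h_\ell(x)=x_N$. Otherwise $|h_\ell(x)|\le N$.*

*(b) For each $k\le N$ there is a smooth map $\Psi^{[k]}:\mathbb R^k\to\mathbb R^k$ such that*

$$
\Psi_\ell(x)=\big(\Psi^{[k]}(x_1,\dots,x_k),\,x_{k+1},\dots,x_N\big)\quad\text{whenever }|x_i|\le1\text{ for all }i\ge k.
$$

*(c) For every $q\ge1$, at every point,*

$$
\|\nabla^q\Psi_\ell\|\le C_{m,q}K^{q\ell},\qquad \|(\nabla\Psi_\ell)^{-1}\|\le C_mK^{\ell}.
$$

*The constants $C_{m,q}$ and $C_m$ do not depend on $\ell$.*

*Proof:* See Appendix A.3. $\square$

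By (b), after a random rotation an algorithm discovers at most one new coordinate per query. By (a), it cannot raise the first output above $N$ before finding the last coordinate. Part (c) says that this costs almost no distortion: $K^\ell=N^{\log K/\log m}$, and $K$ does not depend on $m$.

The reason for (c) is that a block whose first output is large simply copies its last input. Such a block passes on none of the derivative growth accumulated at smaller scales. Constants depending on $m$ therefore enter additively, and only $K$ multiplies from one level to the next.

## 5 JACOBIAN REGULARIZATION

### 5.1 JARE ATTAINS THE BOUND

With step size $\eta$ and regularization strength $\gamma$, the JARE updates are

$$
\phi^+=\phi-\eta\nabla_\phi f-\tfrac{\eta\gamma}2\nabla_\phi\|\nabla_\theta f\|^2,\qquad
\theta^+=\theta+\eta\nabla_\theta f-\tfrac{\eta\gamma}2\nabla_\theta\|\nabla_\phi f\|^2. \tag{3}
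$$

Consider the WGAN loss. Let $A$ be the Jacobian of $\tilde\nabla f$, and let $\Gamma$ be the regularization matrix of (3). At any point, as $\gamma\to\infty$,

$$
\frac1\gamma\Gamma A\to
\begin{bmatrix}0&J^T\\-J&0\end{bmatrix}
\begin{bmatrix}-\nabla^2_{\phi\phi}f&J^T\\-J&0\end{bmatrix}
=\begin{bmatrix}-J^TJ&0\\J\nabla^2_{\phi\phi}f&-JJ^T\end{bmatrix}.
$$

The limit has negative real eigenvalues. On the instances of Theorem 1, their ratios are at most $\chi^{2\varepsilon}$. JARE thus removes the Phase Factor there, and the remaining Conditioning Factor is far too small to explain the lower bound. Its actual rate is as follows.

**Theorem 2.** *Let Assumption 1 hold, and use the WGAN loss. Run (3) from $(\phi^{(0)},\theta^{(0)})=(0,0)$ with $\gamma\ge24L/\sigma^2$ and $\eta\gamma=(L^2+2M\Delta)^{-1}$. Then*

$$
\|r(\phi^{(k)})\|\le\Delta\left(1-\frac1{8(\kappa^2+2\chi)}\right)^k,
$$

*and $L\|\theta^{(k)}\|$ satisfies the same bound.*

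*Proof:* See Appendix B.1. $\square$

JARE therefore halves the error in $O(\kappa^2+\chi)$ iterations. By Theorem 1, it is optimal among all local algorithms, up to a factor $O(\chi^\varepsilon)$, whenever $\chi^\varepsilon\le\kappa\le\sqrt\chi$. Appendix B.1 gives the same halving time for the vanilla loss when $\gamma$ is sufficiently large.

### 5.2 THE SQUARED CONDITION NUMBER

Min-max problems are usually described by a single smoothness constant that bounds the whole Hessian. For the WGAN loss, the normalization $M\Delta=L^2$ gives $\|\nabla^2f\|\le2L$ on the region $\|\theta\|\le\Delta/L$, which contains the JARE iterates.

**Corollary 1.** *Under Assumption 1 with $M\Delta=L^2$, the optimal worst-case number of queries needed to reach error $\Delta/2$ is $\kappa^{2-o(1)}$ as $\kappa\to\infty$.*

*Proof:* Here $\chi=\kappa^2$. Apply Theorem 1 with any $\varepsilon\le1/2$, and Theorem 2. $\square$

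For an affine generator, $O(\kappa)$ first-order iterations suffice, and so does one Newton step. Neither speedup extends to nonlinear generators with comparable smoothness.

## 6 EXTENSIONS TO GENERAL EQUATIONS AND GAMES

Theorem 1 is a statement about the system $r(\phi)=0$, so it applies outside GANs. Let $T(\kappa,\chi)$ be the least number of queries with which a local algorithm reaches $\|r\|\le\Delta/2$ with probability at least $1/2$, for every smooth system satisfying Assumption 1 in every dimension.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $\chi$ and all $\kappa\ge\chi^\varepsilon$,*

$$
\chi^{1-\varepsilon}\le T(\kappa,\chi)\le\lceil\chi\rceil+1.
$$

*The upper bound is attained by the damped Newton method.*

*Proof:* See Appendix B.2. $\square$

The lower bound also holds for two-player games whose *entire* Jacobian is well conditioned. Take $r$ from Theorem 1. Let the first player minimize $\sigma\phi^T\theta$ over $\phi$, and let the second minimize $\theta^Tr(\phi)$ over $\theta$. The vector of own gradients is

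$$
F(\phi,\theta)=(\sigma\theta,\;r(\phi)).
$$

Its Jacobian is $M$-Lipschitz, with all singular values in $[\sigma,\sigma\chi^\varepsilon]$ at every point. Since $\|F\|\ge\|r\|$, halving $\|F\|$ from the origin requires $\chi^{1-\varepsilon}$ queries, even with all derivatives of both losses.

## 7 DISCUSSION AND CONCLUSIONS

Controlling the Phase Factor and the Conditioning Factor at every point does not make training fast. A third factor, $\chi$, sets a cost that no regularization matrix or higher-order method avoids. JARE and damped Newton already pay essentially the least possible price.

The result has limits. It is a worst-case statement in high dimension, and the hard generator is a constructed smooth map, not a standard network. We lose a factor $\chi^\varepsilon$ in the query count and allow the same factor in the condition number. The exact complexity for a fixed $\kappa>1$ remains open.

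We also do not determine the optimal dependence on $\kappa$ for zero-sum games whose whole Hessian is uniformly nonsingular, the class studied by Su et al. (2026). Our zero-sum instances have a well-conditioned coupling block, but their block $\nabla^2_{\phi\phi}f$ grows with $\theta$.

## References

- Abernethy, J., Lai, K. A., and Wibisono, A. (2021). Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization. *ALT*.
- Arjevani, Y., Shamir, O., and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*.
- Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
- Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026). Min-max optimization requires exponentially many queries. arXiv:2605.13806.
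- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Goodfellow, I., et al. (2014). Generative adversarial nets. *NIPS*.
- Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
- Li, Y., Zhang, H., Zhang, C., Wu, W., Zheng, C., Fang, C., Li, H., and Lin, Z. (2026). Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246.
- Mescheder, L., Nowozin, S., and Geiger, A. (2017). The numerics of GANs. *NIPS*.
- Monteiro, R. D. C., and Svaiter, B. F. (2012). Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM Journal on Optimization*.
- Monteiro, R. D. C., and Svaiter, B. F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*.
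- Nagarajan, V., and Kolter, J. Z. (2017). Gradient descent GAN optimization is locally stable. *NIPS*.
- Nesterov, Y. (2007). Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*.
- Nie, W., and Patel, A. B. (2019). Towards a better understanding and regularization of GAN training dynamics. *UAI*. arXiv:1806.09235.
- Polyak, B., and Tremba, A. (2020). New versions of Newton method: step-size choice, convergence domain and under-determined equations. *Optimization Methods and Software*.
- Su, H., Zhang, L., and Zhao, J. (2026). First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946.
- Woodworth, B., and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NIPS*.
- Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.

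# Appendix

## A Proofs in Section 4

### A.1 Proof of Lemma 1

We first construct $H$, and then complete it to a diffeomorphism by a flow. All constants in $O(\cdot)$ below are absolute.

**The first component.** Fix a smooth function $\xi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Fix a smooth even function $b\ge0$ that vanishes on $[-1,1]$, with $|b'|\le1/6$ everywhere and $b'=1/6$ on $[2,\infty)$. Put

$$
\beta(c)=\frac1{1+b(c)},\qquad E(x,c)=x\beta(c)-\int_0^c\beta(t)^2\,dt.
$$

Then $0<\beta\le1$, $|\beta'|\le\beta^2/6$, and $\beta(c)=O(1/(1+|c|))$. In particular, $E$ is bounded on $\{|x|\le3\}$.

Fix a smooth nondecreasing function $\psi$ that vanishes on $[-1,1]$, has $\psi'=0$ for $|x|\ge4$, and satisfies

$$
\psi'(x)\ge1+\sup|\xi'E|\qquad\text{for }2\le|x|\le3.
$$

The function $W(x,c)=\xi(x)E(x,c)+\psi(x)$ and its gradient are bounded and do not depend on $m$. Differentiating gives

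$$
\tfrac12\xi\beta^2\le-W_c\le\tfrac32\xi\beta^2,\qquad
W_x=\beta\ \text{ if }|x|\le1,\qquad W_x\ge\beta\ \text{ if }|x|\le3. \tag{4}
$$

For $m\ge5$, define

$$
\omega(x,c)=\xi(3x/m)\,\xi(3c/m),\qquad H=c+\omega W.
$$

Then $H=x$ on $[-1,1]^2$, and $H=c$ outside $(-m,m)^2$. Moreover,

$$
H_x=\omega W_x+O(1/m),\qquad H_c=1-\delta+O(1/m),\qquad \delta:=-\omega W_c\in[0,\tfrac32].
$$

We have $(1-\delta)^2\le1-\delta/2$. If $|x|\le1$, then (4) gives $\delta/2\ge\omega\beta^2/4\ge(\omega W_x)^2/4$. This proves (c).

We also claim that

$$
H_c^2+4H_x^2\ge1-O(1/m). \tag{5}
$$

Start from $(1-\delta)^2\ge1-3\xi(x)\beta^2$, and consider three cases.

- If $|x|>3$, then $\xi(x)=0$.
- If $|x|\le3$ and $\omega=1$, then $4(\omega W_x)^2\ge4\beta^2$ by (4).
- If $|x|\le3$ and $\omega<1$, then $|c|\ge2m/3$, so $\beta^2=O(m^{-2})$.

Each case gives (5). For large $m$, it follows that $H$ has no critical point. Its extrema on $[-m,m]^2$ are therefore attained on the boundary, where $H=c$. This proves (b).

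**The second component.** Define the vector field

$$
V=\frac{(4H_x,\;H_c)}{4H_x^2+H_c^2}.
$$

It equals $(1,0)$ on $[-1,1]^2$ and $(0,1)$ outside $[-m,m]^2$. It is smooth and bounded, so its flow $\Phi_t$ exists for all times. Since $V\cdot\nabla H=1$, we have $H(\Phi_t(y))=H(y)+t$.

Let $Z=H^{-1}(0)$. The map $(t,y)\mapsto\Phi_t(y)$ is a diffeomorphism from $\mathbb R\times Z$ onto $\mathbb R^2$, with inverse $y\mapsto(H(y),\Phi_{-H(y)}(y))$. Hence $Z$ is a connected, properly embedded curve. It contains $\{0\}\times[-1,1]$ and agrees with the $x$-axis outside $[-m,m]^2$.

Parametrize $Z$ by arclength as $\zeta:\mathbb R\to Z$, with $\zeta(u)=(0,u)$ for $|u|\le1$. Define $R$ by

$$
R^{-1}(t,u)=\Phi_t(\zeta(u)).
$$

Then $R$ is a diffeomorphism with first component $H$, and (a) holds. The first column of $(\nabla R)^{-1}$ is $V$. By (5),

$$
V_2^2+\tfrac14V_1^2=\frac1{4H_x^2+H_c^2}\le1+O(1/m),
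$$

which proves (d).

The second component of $R$ is constant along flow lines, which are vertical outside the square. On the half-planes $\pm c>m$, we thus have $R(x,c)=(c,u_\pm(x))$ for smooth functions $u_\pm$. On each of the half-planes $\pm x>m$, the map $R$ is affine. So $\nabla R$ takes all its values on a compact set, and $(\nabla R)^{-1}$ is bounded.

Finally, consider $\lambda R(x/\lambda,c/\lambda)$ for $\lambda\ge1$. Its derivatives of order $q\ge1$ are homogeneous of degree $1-q$, so they are bounded where $\max(|x|,|c|)\le(m+1)\lambda$. Where $|x|>m\lambda$, it is locally linear in $(x,c,\lambda)$. In the remaining region it equals $(c,\lambda u_\pm(x/\lambda))$ with $|x/\lambda|\le m$, and homogeneity again bounds its derivatives. This proves (e). $\square$

### A.2 Proof of Lemma 2

The successive switches compute

$$
c_m=y_m,\qquad (c_k,t_{k+1})=R(y_k,c_{k+1}),\quad k=m-1,\dots,1,
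$$

and $S(y)=(c_1,t_2,\dots,t_m)$.

Let $a_k=\sum_{i\ge k,\,|y_i|\le1}(\partial c_k/\partial y_i)^2$. Then $a_m\le1$, and Lemma 1(c) gives

$$
a_k=H_x^2\,\mathbf 1\{|y_k|\le1\}+H_c^2a_{k+1}\le(1+C_0/m)\max(4,a_{k+1}).
$$

Hence $a_1\le4(1+C_0/m)^m\le K^2$.

For the inverse, hold $t_2,\dots,t_m$ fixed, so that $y_k,\dots,y_m$ are functions of $c_k$. Let $b_k=\sum_{i\ge k}(\partial y_i/\partial c_k)^2$. Then $b_m=1$, and Lemma 1(d) gives

$$
b_k=V_1^2+V_2^2b_{k+1}\le(1+C_0/m)\max(4,b_{k+1}).
$$

Hence $b_1\le K^2$. $\square$

### A.3 Proof of Lemma 3

The map $\Psi_\ell$ is a composition of diffeomorphisms that fix the origin.

**Part (a).** The claim holds for $\ell=0$. Assume it for $\ell$, and put $s=m^\ell$.

If the last input of $\Psi_{\ell+1}$ exceeds $ms$ in absolute value, the last block has this input as its first output. By Lemma 1(b), every switch at scale $s$ passes this carry on unchanged.

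Otherwise, the first output of the last block has absolute value at most $ms$. By Lemma 1(b), so does every subsequent carry.

**Part (b).** Unfold $\Psi_\ell$ into its individual switches. Each is a map $y\mapsto sR(y/s)$ with $s=m^{n}$ for some $n<\ell$, and it acts on a pair of coordinates $(i,j)$ with $j=i+s$. When it is applied, coordinate $i$ holds $h_{n}(x_i,\dots,x_{j-1})$.

Suppose that all inputs from the $k$-th onward have absolute value at most $1$. We show, by induction along the order of application, that every switch with $j>k$ acts as the identity.

Coordinates beyond $k$ are touched only by such switches. So coordinate $j$ still holds $x_j$, and $|x_j|\le1\le s$. Since $j-1\ge k$, we also have $|x_{j-1}|\le s$. Part (a) then shows that coordinate $i$ has absolute value at most $s$. By Lemma 1(a), the switch acts as the identity.

The switches with $j\le k$ involve only the first $k$ coordinates. Their composition is $\Psi^{[k]}$.

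**Part (c), forward bounds.** Below, $C$ denotes constants that depend only on $m$ and the order of differentiation. Let $s=m^\ell$ and $\tilde S(y)=sS(y/s)$. By Lemma 1(e) and $s\ge1$, the derivatives of $\tilde S$ and the matrix $(\nabla\tilde S)^{-1}$ are bounded by such constants.

Write $x=(x^1,\dots,x^m)$ in blocks, and put

$$
Y(x)=\big(h_\ell(x^1),\dots,h_\ell(x^m)\big),\qquad a_{q,\ell}=\sup\|\nabla^qh_\ell\|.
$$

Then $h_{\ell+1}=\tilde S_1\circ Y$. The norm of a direct sum of multilinear maps is at most the largest of their norms, so $\|\nabla^qY\|\le a_{q,\ell}$.

Call block $i$ *small* if $|Y_i(x)|\le s$. If block $i$ is not small, part (a) shows that $h_\ell$ equals its last input in a neighborhood of $x^i$. Its gradient there has norm $1$, and its higher derivatives vanish. Lemma 2 therefore gives

$$
\|\nabla h_{\ell+1}\|^2=\sum_i(\partial_i\tilde S_1)^2\,\|\nabla h_\ell(x^i)\|^2\le K^2a_{1,\ell}^2+C.
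$$

Since $K\ge2$, it follows that $a_{1,\ell}\le CK^\ell$.

For $q\ge2$, we use induction on $q$. In the chain rule for $\nabla^qh_{\ell+1}$, the only term containing $\nabla^qh_\ell$ is

$$
\sum_{i\text{ small}}\partial_i\tilde S_1\;\nabla^qh_\ell(x^i).
$$

Its norm is at most $Ka_{q,\ell}$, by Lemma 2 and the Cauchy–Schwarz inequality. Every other term is a derivative of $\tilde S_1$ applied to derivatives of $Y$ whose orders are smaller than $q$ and sum to $q$. Hence

$$
a_{q,\ell+1}\le Ka_{q,\ell}+CK^{q\ell},
$$

which gives $a_{q,\ell}\le CK^{q\ell}$.

The $m$ leading outputs of $\Psi_{\ell+1}$ form $\tilde S\circ Y$. Its other outputs are outputs of the $m$ copies of $\Psi_\ell$. Thus

$$
\sup\|\nabla^q\Psi_{\ell+1}\|\le\sup\|\nabla^q\Psi_\ell\|+CK^{q\ell}.
$$

Summing over the levels proves the forward bounds.

**Part (c), inverse bound.** The map $\Psi_{\ell+1}^{-1}$ applies $\tilde S^{-1}$ to the leading coordinates, and then applies $\Psi_\ell^{-1}$ to each block. Let $b_\ell=\sup\|\partial_1\Psi_\ell^{-1}\|$. Lemma 2 gives $b_{\ell+1}\le Kb_\ell$, so $b_\ell\le K^\ell$.

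Split an arbitrary direction into its leading coordinates and the rest. This gives

$$
\sup\|\nabla\Psi_{\ell+1}^{-1}\|\le Cb_\ell+\sup\|\nabla\Psi_\ell^{-1}\|.
$$

Summing over the levels completes the proof. $\square$

### A.4 Proof of Theorem 1

**Parameters.** Choose $m\ge\max(m_0,2)$ with $K^p\le m^{\varepsilon/8}$. Let $N=m^\ell$ be the smallest power of $m$ with $N\ge\chi^{1-\varepsilon}+1$, so that $N\le2m\chi^{1-\varepsilon}$. Write $\Psi=\Psi_\ell$, and set

$$
B=\chi^{\varepsilon/4},\qquad \Delta_0=\chi/B^3.
$$

We have $K^{p\ell}\le N^{\varepsilon/8}$. For large $\chi$, Lemma 3(c) therefore gives $B\ge2$ and

$$
\|(\nabla\Psi)^{-1}\|\le B/2,\qquad \|\nabla^q\Psi\|\le B/2\quad(1\le q\le p),\qquad \Delta_0\ge4N. \tag{6}
$$

**Embedding.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns, with $u_1=e_1$ and $u_2,\dots,u_N$ a uniformly random orthonormal family in $e_1^\perp$. For a radius $\rho\ge1$, define

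$$
\lambda(w)=\sqrt{1+\|w\|^2/\rho^2},\qquad x(w)=\frac{U^Tw}{\lambda(w)},\qquad
\mu_U(w)=w+\lambda(w)\,U\big(\Psi(x(w))-x(w)\big).
$$

If $\lambda\ge1$ is held fixed, this map equals $\lambda(\Psi\oplus I)(w/\lambda)$ in a suitable orthonormal basis. It then obeys the derivative bounds in (6).

Every additional term in the true derivatives of $\mu_U$ is a derivative of $(y,\lambda)\mapsto\lambda\Psi(y/\lambda)$ multiplied by at least one derivative of $\lambda(w)$. The first factor is bounded independently of $\rho$, $d$ and $U$, by Lemma 1(e) applied to each switch. The second is $O(1/\rho)$, uniformly in $w$ and $d$.

We can therefore fix $\rho\ge2B\Delta_0$, independently of $d$ and $U$, so that at every point

$$
\sigma_{\min}(\nabla\mu_U)\ge1/B,\qquad \|\nabla^q\mu_U\|\le B\quad(1\le q\le p). \tag{7}
$$

Now take any $d\ge N+100N^2\rho^2$, and let the target be $\Delta_0e_1$.

**The error is large until the last coordinate is found.** Suppose that $|x_N(w)|<1$.

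If $\|w\|\le\rho$, then $\lambda\le\sqrt2$. Lemma 3(a) gives

$$
\langle e_1,\mu_U(w)\rangle=\lambda\,h_\ell(x(w))\le\sqrt2N<\Delta_0/2.
$$

If $\|w\|>\rho$, we use that $\Psi(0)=0$ and that $\Psi^{-1}$ is $B$-Lipschitz:

$$
\|\mu_U(w)\|=\lambda\,\|(\Psi\oplus I)(w/\lambda)\|\ge\|w\|/B>2\Delta_0.
$$

In both cases,

$$
\|\mu_U(w)-\Delta_0e_1\|>\Delta_0/2. \tag{8}
$$

**Each query reveals at most one coordinate.** Let $U_k$ consist of the first $k$ columns of $U$. Define $\mu^{[k]}$ by the formula for $\mu_U$, with $(U_k,\Psi^{[k]})$ in place of $(U,\Psi)$. This map depends only on $u_1,\dots,u_k$. By Lemma 3(b), it agrees with $\mu_U$ on the open set

$$
\Omega_k=\{w:\ |x_i(w)|<1\text{ for all }i\ge k\}.
$$

The two maps thus have the same derivatives of all orders on $\Omega_k$.

Fix the algorithm's seed. Consider a simulated run in which the $k$-th query $w_k$ is answered using $\mu^{[k+1]}$, for $k\le N-1$. In this run, $w_k$ is a function of $u_1,\dots,u_k$.

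Conditionally on these vectors, each $u_i$ with $i>k$ is uniform on the unit sphere of a $(d-k)$-dimensional space. Since $\|w_k/\lambda(w_k)\|<\rho$, Markov's inequality gives

$$
\Pr\big(|x_i(w_k)|\ge1\big)\le\mathbb E\,x_i(w_k)^2\le\frac{\rho^2}{d-N}.
$$

By a union bound, with probability at least $0.99$ we have $w_k\in\Omega_{k+1}$ for every $k\le N-1$. On this event, induction on $k$ shows that the simulated run coincides with the run on $\mu_U$. Also $|x_N(w_k)|<1$ for every $k\le N-1$, so (8) holds at all these queries. Averaging over the seed preserves the probability bound.

**Rescaling.** Set

$$
\mu(\phi)=a\,\mu_U(b\phi),\qquad a=\frac{\sigma^2B^3}M,\qquad b=\frac M{\sigma B^2}.
$$

Then $a\Delta_0=\Delta$ and $ab=\sigma B$. By (7), the singular values of $\nabla\mu$ lie in $[\sigma,\sigma B^2]$, which proves item 1. For $2\le q\le p$,

$$
\|\nabla^q\mu\|\le ab^qB=\sigma(M/\sigma)^{q-1}B^{4-2q}\le\sigma(M/\sigma)^{q-1},
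$$

which proves item 2. Queries to $\mu$ and $\mu_U$ are equivalent up to these known scalings. Since $N-1\ge\chi^{1-\varepsilon}$, item 3 follows from (8). $\square$

## B Proofs in Sections 5 and 6

### B.1 Proof of Theorem 2

Put $\alpha=\eta\gamma$ and $u=r(\phi)-\theta/\gamma$. For $f=-\theta^Tr$, the updates (3) become

$$
\phi^+=\phi-\alpha J^Tu,\qquad \theta^+=(I-\alpha JJ^T)\theta-\frac\alpha\gamma r.
$$

Let $\mathcal E=\|u\|+L\|\theta\|$. Since $\gamma L\ge1$, we have $\|r\|\le\mathcal E$. Initially $\mathcal E\le\Delta$, and we assume this inductively.

Because $\alpha\le L^{-2}$,

$$
\|u-\alpha JJ^Tu\|^2\le\|u\|^2-\alpha\|J^Tu\|^2.
$$

For $u\ne0$, Taylor's theorem and $2M\alpha\|u\|\le1$ now give

$$
\Big\|r(\phi^+)-\frac\theta\gamma\Big\|
\le\|u\|-\frac{\alpha\|J^Tu\|^2}{2\|u\|}+\frac{M\alpha^2}2\|J^Tu\|^2
\le\Big(1-\frac{\alpha\sigma^2}4\Big)\|u\|. \tag{9}
$$

The resulting bound is trivial for $u=0$. The discriminator update satisfies

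$$
\frac{\|\theta^+-\theta\|}\gamma\le\frac{2\alpha L}\gamma\mathcal E,\qquad
L\|\theta^+\|\le(1-\alpha\sigma^2)L\|\theta\|+\frac{\alpha L}\gamma\mathcal E.
$$

Adding these estimates and using $\gamma\ge24L/\sigma^2$, we obtain

$$
\mathcal E^+\le\Big(1-\frac{\alpha\sigma^2}4+\frac{3\alpha L}\gamma\Big)\mathcal E\le\Big(1-\frac{\alpha\sigma^2}8\Big)\mathcal E.
$$

This closes the induction. The theorem follows because $\alpha\sigma^2=1/(\kappa^2+2\chi)$. $\square$

For the vanilla loss, $\nabla_\phi f(\phi,0)=0$ and $\nabla_\theta f(\phi,0)=-r(\phi)/2$. Set $\eta\gamma=4\alpha$, with $\alpha$ as above. At $1/\gamma=0$, the updates keep $\theta=0$ and reduce to $\phi^+=\phi-\alpha J^Tr$. By (9), they reach error $\Delta/4$ in $O(\kappa^2+\chi)$ steps. Any fixed number of iterates depends continuously on $1/\gamma$. Hence, for every sufficiently large $\gamma$, the same number of steps reaches error $\Delta/2$.

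### B.2 Proof of Theorem 3

An algorithm that succeeds with probability $1/2$ on every instance also does so on the random instance of Theorem 1. This gives the lower bound.

For the upper bound, we recall the standard argument. Let $\chi\ge2$. While $\|r\|>\Delta/2$, take the step

$$
\phi^+=\phi-tJ^{-1}r,\qquad t=\frac{\sigma^2}{M\|r\|}\le1.
$$

Taylor's theorem gives

$$
\|r(\phi^+)\|\le(1-t)\|r\|+\frac{Mt^2\|r\|^2}{2\sigma^2}=\|r\|-\frac\Delta{2\chi}.
$$

Starting from the origin, the error is at most $\Delta/2$ after at most $\lceil\chi\rceil$ steps. $\square$
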